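\documentclass[12pt]{article}
\usepackage{mathpazo}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{booktabs,float,algorithm,algorithmic,appendix}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Ai}{\mathrm{Ai}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Coded Policy Tracking: The Feedback Needed to Mimic a Scheduler under Observation Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Universal Tracking (UT) algorithm of Liu and Modiano imitates any uplink scheduling policy from observations that are $D$ slots old, at an extra backlog of $D$ times the total arrival rate. To do so, it must be told every arrival. We determine how far this feedback can be reduced. Suppose that the arrivals at each reporting transmitter are i.i.d.\ bounded integers of known law, vanish with positive probability, and are independent of the other inputs to the network. If transmitter $j$ reports at mutual information rate $R_j$, then the best backlog gap that can be guaranteed over all policies and all networks, with divisible background traffic allowed, is exactly $\sum_j [D\lambda_j+g_j(R_j)]$. Here $g_j$ has a single-letter formula, and $g_j(R)\sim 1.946\ldots\,\sigma_j/\sqrt R$ as $R\to0$, where $\lambda_j$ and $\sigma_j^2$ are the arrival mean and variance. We construct a multiscale code, using shared randomness, that attains the optimal order $R^{-1/2}$ even when $R$ is the entropy rate of the reports themselves. Corresponding results hold on the downlink with i.i.d.\ service. For arbitrary arrivals, which UT permits, the answer is different. We give a network and a policy for which no bounded gap can be guaranteed if the rate of one-way reports is reduced at all, or if that of interactive reports is reduced by more than half.
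\end{abstract}

\section{Introduction}\label{Sec:Intro}

A wireless scheduler learns about remote queues through status reports. The reports arrive late, and they use spectrum that could have carried data. Liu and Modiano \cite{LM} gave a general remedy for the first difficulty. Their Universal Tracking (UT) algorithm feeds the delayed arrivals to an emulated network, runs the desired policy there, and copies its actions to the real network. On the uplink, for any policy and any arrival sequence, this adds at most $D\sum_j\lambda_j$ to the average backlog, where $D$ is the delay and $\lambda_j$ is the arrival rate at transmitter $j$. The emulation, however, needs the complete record of arrivals. We ask how much of that record a universal guarantee really requires.

One could send coarse reports and give the policy an estimate of the arrivals. This can fail in two ways. An estimate that is too high leads to grants for packets that do not exist, and a heavily loaded network cannot recover the lost capacity. Also, the estimate generally has different statistics from the true arrivals, and nothing is known about how an arbitrary policy responds to it.

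Both failures can be avoided. Consider a transmitter that receives a packet with probability $1/2$ in each slot, so that UT needs one bit per slot. Let it keep up to one packet undeclared. If it holds two undeclared packets after an arrival, it declares one. If it holds exactly one, it declares it with probability $1/2$. In steady state the declared arrivals are again independent fair coin flips, so every policy behaves on them as designed, and every declared packet exists. The declarations reveal half a bit per slot about the arrivals, and they cost half a packet of backlog. This rule is known as a way of hiding electricity demand behind a battery \cite{VK,LKM}.

Reduced feedback has been studied from several directions. Gallager \cite{Gal} bounded the protocol information needed to deliver messages with a given mean delay. Xu and Zhong \cite{XZ} studied how noisy information and memory affect the capacity region. Mendelson and Kuang \cite{MK} showed that, with exponential service times, $O(1/x^2)$ messages per unit time keep a queue length estimate within $x$ of the truth, and used such estimates for shortest-queue routing. Guo and Kostina \cite{GK} found the tradeoff between rate and mean square error in causal estimation of a Wiener process. These estimates do not have the law of the original process, so they give no guarantee for an arbitrary policy. Source coding with a prescribed output law \cite{SLY} preserves the law, but uses long noncausal blocks.

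The closest work technically is that of Li, Khisti and Mahajan \cite{LKM} on smart meter privacy. For i.i.d.\ demand $X$ and a finite battery, they proved that the least leakage rate is $\min I(S-X;X)$ over the law of an independent charge level $S$, and that the optimal output is i.i.d.\ with the law of the demand. Our exchange code is their policy, and the entropy telescoping in our converse is modeled on theirs. In their problem, conservation of charge is given, there is no delay, and the output need not be encoded. A scheduler may instead waste grants, learn from the waste, and use reports that look nothing like arrivals.

Our results are as follows. The first three concern independent i.i.d.\ bounded streams of known law (Assumptions \ref{As:up} and \ref{As:down}).
\begin{itemize}
\item On the uplink, the optimal worst-case gap at information rates $R_j$ is exactly $\sum_j[D\lambda_j+g_j(R_j)]$, and we find the sharp asymptotics of $g_j$. The lower bound uses a divisible background flow. It applies to all algorithms, including interactive ones that are tailored to the network and the policy.
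\item We construct a code with no coding delay whose output has exactly the law of its input, whose partial sums \emph{always} stay within $G$ of those of the input, and whose reports have entropy rate $O(1/G^2)$. This gives the optimal order of the gap when the reports themselves are counted.
\item On the downlink, the same formula holds with $\lambda_j$ replaced by the peak service rate minus the mean service rate. As a by-product, we correct a claim of \cite{LM} about receiver backlogs.
\item For arbitrary arrivals, there is a network and a memoryless policy for which one-way reports need the full rate of UT, and interactive reports need at least half of it, to guarantee any bounded gap.
\end{itemize}

Section \ref{Sec:up} treats the uplink. It gives the model (Section \ref{Sec:up_model}), the algorithm (Section \ref{Sec:up_approach}), the matching bounds (Section \ref{Sec:up_analysis}) and the case of arbitrary arrivals (Section \ref{Sec:up_compare}). Sections \ref{Sec:down} and \ref{Sec:bi} treat downlink and bi-directional systems. Full proofs are in the appendices.

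\section{Uplink}\label{Sec:up}

\subsection{System Model}\label{Sec:up_model}

We use the queueing model of \cite{LM}. A node with several classes is treated as several nodes, except in Section \ref{Sec:up_compare}. In slot $t$, transmitter $j$ receives $A_j(t)$ packets. The controller grants it $F_{ji}(t)$ transmissions to receiver $i$, of which $\tilde F_{ji}(t)\le F_{ji}(t)$ are used, and lets receiver $i$ forward $F_{is}(t)$ packets to the sink. With $F_j=\sum_iF_{ji}$,
\begin{align*}
Q_j(t+1)&=\big[Q_j(t)+A_j(t)-F_j(t)\big]^+,\\
Q_i(t+1)&=\Big[Q_i(t)+\sum_j\tilde F_{ji}(t)-F_{is}(t)\Big]^+.
\end{align*}
The initial backlogs are known. The action $\bm F(t)$ lies in a set determined by the channel state $\bm C(t)$, which the controller sees at once. A \emph{policy} $\pi$ maps $(\bm Q(t)+\bm A(t),\bm C(t))$ to a feasible action that requests no more packets than are available. Its backlog in the \emph{ideal system}, where everything is observed at once, is $\bm Q^\pi$.

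Transmitters in a set $\mathcal N$ are \emph{remote}. Their arrivals are hidden from the controller, and their backlogs and grants are integers. Any other transmitter carries \emph{background} traffic, whose arrivals the controller sees at once. Background traffic may be divisible, that is, real valued.

\begin{assumption}\label{As:up}
For $j\in\mathcal N$, the stream $X_j(t)=A_j(t)$ is i.i.d.\ with a known law $p_j$ on $\{0,\dots,b_j\}$, with $p_j(0)>0$, mean $\lambda_j$ and variance $\sigma_j^2>0$. These streams are mutually independent, and are independent of the joint process of channels and background arrivals.
\end{assumption}

A \emph{tracking algorithm} specifies both the reports and the actions. All nodes share a random seed $\Omega$. In slot $t$, node $j\in\mathcal N$ forms a report $M_j(t)$ in a countable alphabet, one symbol of which may be silence. The report may depend on $X_j(0),\dots,X_j(t)$, on private and shared randomness, and on anything the controller already knows. Thus signaling from the controller is free. The controller chooses $\bm F(t)$ from $\Omega$, the channels and background arrivals so far, the reports formed up to slot $t-D$, and the numbers of packets delivered before slot $t$. Status information carried inside data packets counts as a report.

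Write $X^T=(X(0),\dots,X(T-1))$. Let $W_j$ collect all exogenous randomness except the stream and private randomness of node $j$. The \emph{information rate} and the \emph{entropy rate} of node $j$ are
\[
I_j=\limsup_{T\to\infty}\frac1T I(X_j^T;M_j^T\mid W_j),\qquad
H_j=\limsup_{T\to\infty}\frac1T H(M_j^T\mid\Omega).
\]
Rates are in nats unless bits are specified. The entropy rate charges for both the content and the timing of the reports. Since $I_j\le H_j$, a lower bound on the gap under an information budget also holds under an entropy budget. Performance is measured by
\[
\Gap=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\big[Q(t)-Q^\pi(t)\big],
\]
where $Q$ is the total backlog. Table \ref{Tab:notation} lists the main symbols.

\begin{table}[H]
\centering
\caption{Notation}\label{Tab:notation}
\begin{tabular}{rl}
\toprule
$X_j$, $p_j$ & Hidden stream of node $j$ and its law\\
$M_j$ & Reports of node $j$\\
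$I_j$, $H_j$, $R_j$ & Information rate, entropy rate and rate budget\\
$Y_j$, $Z_j$ & Declared stream and reserve of a replica code\\
$\Phi$, $g$ & Tradeoff functions defined in \eqref{Eqn:g}\\
$\bm Q$, $\bm Q^e$, $\bm Q^\pi$ & Real, emulated and ideal backlogs\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Approach}\label{Sec:up_approach}

A \emph{replica code} for a law $p$ causally turns an i.i.d.\ stream $X$ of law $p$ into reports, a declared stream $Y$ and an integer \emph{reserve} $Z$, with three properties:
\begin{enumerate}
\item $Y$ is i.i.d.\ with law $p$.
\item $Z(t)\ge0$ and $Z(t+1)=Z(t)+X(t)-Y(t)$ for all $t\ge 0$.
\item $Y(t)$ is determined by $\Omega$ and the reports formed up to slot $t$.
\end{enumerate}
The reserve is only a counter, and $Z(0)$ may be positive. The Coded Tracking (CT) algorithm uses the emulation idea of UT, with declared arrivals in place of true ones. See Algorithm \ref{Alg:CT}.

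\begin{algorithm}[H]
\caption{The CT algorithm for uplink traffic}\label{Alg:CT}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\pi$, $\bm Q(0)$, and independently randomized replica codes for $j\in\mathcal N$
\STATE Set $\bm Q^e(0)\leftarrow\bm Q(0)$, and draw $Y_j(-D),\dots,Y_j(-1)$ independently from $p_j$
\FOR{$t\leftarrow0,1,\dots$}
\STATE Set $A^e_j(t)\leftarrow Y_j(t-D)$ for $j\in\mathcal N$, and $A_j^e(t)\leftarrow A_j(t)$ otherwise
\STATE Set $\bm F(t)\leftarrow\pi\big(\bm Q^e(t)+\bm A^e(t),\bm C(t)\big)$
\STATE Apply $\bm F(t)$ to the real system, and update $\bm Q^e$ with $\bm A^e(t)$ and $\bm F(t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our two codes use the same elementary step. For a word $w$ over $\{0,\dots,b\}$, let $\Sigma(w)$ be the sum of its letters. Fix a law $\beta$ on words and a law $\nu$ on $\mathbb Z_{\ge0}$. A \emph{$(\beta,\nu)$-exchange} replaces a word $w$ and a counter $z$ by a pair $(w',z')$ drawn from $\beta\otimes\nu$ conditioned on $\Sigma(w')+z'=\Sigma(w)+z$.

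\paragraph{The exchange code.}
Following \cite{LKM}, draw $Z(0)\sim\nu$ and obtain $(Y(t),Z(t+1))$ from $(X(t),Z(t))$ by a $(p,\nu)$-exchange. All draws are private, and the report is $Y(t)$. For independent $X\sim p$ and $Z\sim\nu$, define
\begin{equation}\label{Eqn:g}
\Phi(\nu)=I(X;X+Z),\qquad
g(R)=\min\big\{\E Z:\ \nu\text{ is a law on }\mathbb Z_{\ge0},\ \Phi(\nu)\le R\big\}.
\end{equation}
For a budget $R>0$ we use a minimizing $\nu$. We write $g_j$ for $g$ when $p=p_j$.

\paragraph{The multiscale code.}
The exchange code reveals little information, but its reports still have entropy $H(X)$ per slot. To report rarely, one would like to plan the declared stream a long block at a time. The obstacle is that the true arrivals may stop in the middle of a block, while the plan keeps declaring packets. We therefore replay an atypical stretch as soon as it is detected, and suspend the longer plans in the meantime. Doing this at every dyadic scale, with a separate clock for each scale, preserves the law exactly.

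Fix $n\ge1$ and set
\[
h_i=b\sqrt{2^i(n-i+1)},\qquad 0\le i<n.
\]
Every single letter is \emph{good}. For $1\le i<n$, a word $w$ of length $2^i$ is good if both of its halves are good and $|\Sigma(w)-2^i\lambda|\le h_i$. No word of length $2^n$ is good. Let $\gamma_i$ be the law of $2^i$ i.i.d.\ letters conditioned on forming a good word. Let $q_i$ be the probability that the concatenation of two independent $\gamma_{i-1}$ words is not good, and let $\beta_i$ be its law conditioned on that event. If $q_i=0$, then $\beta_i$ is never used.

The encoder has stages $1,\dots,n$. Stage $i$ stores one word, initially drawn from $\gamma_{i-1}$ with the shared seed. It also has a private counter $V_i$, initially uniform on $\{0,\dots,K_i\}$, where $K_i=\lfloor4h_{i-1}\rfloor$. All these draws are independent. In slot $t$ the encoder computes $Y(t)=\textsc{Stage}_1(X(t))$ by Algorithm \ref{Alg:stage}. It is silent unless the algorithm issues a report.

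\begin{algorithm}[H]
\caption{$\textsc{Stage}_i(v)$, for a word $v$ of length $2^{i-1}$}\label{Alg:stage}
\begin{algorithmic}[1]
\STATE Let $u$ be the stored word
\IF{this is the first, third, fifth, \dots\ call to stage $i$}
\STATE Store $v$ and \textbf{return} $u$
\ENDIF
\STATE Set $w\leftarrow uv$
\IF{$w$ is good}
\STATE Set $w'\leftarrow\textsc{Stage}_{i+1}(w)$
\ELSE
\STATE Read fresh i.i.d.\ words $w_1,w_2,\dots$ of law $\beta_i$ from the shared seed
\STATE Let $J$ be the first index with $0\le V_i+\Sigma(w)-\Sigma(w_J)\le K_i$
\STATE Set $w'\leftarrow w_J$ and $V_i\leftarrow V_i+\Sigma(w)-\Sigma(w')$, and \textbf{report} $(i,J)$
\ENDIF
\STATE Store the second half of $w'$ and \textbf{return} the first half
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}\label{Sec:up_analysis}

We begin with the guarantee under an information budget.

\begin{theorem}\label{Thm:upper}
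Under Assumption \ref{As:up}, fix $D\ge0$ and budgets $R_j>0$. For every uplink network and policy $\pi$, CT with exchange codes has $I_j\le R_j$ and
\[
\E Q_j(t)\le\E Q_j^\pi(t)+D\lambda_j+g_j(R_j)\qquad(j\in\mathcal N,\ t\ge0).
\]
Every other queue has expected backlog at most its ideal value. In particular, $\Gap\le\sum_{j\in\mathcal N}[D\lambda_j+g_j(R_j)]$.
\end{theorem}

\emph{Proof outline:} The emulated system has the law of the ideal one. A real queue exceeds its emulated copy by at most the reserve plus the last $D$ slots of arrivals. See Appendix \ref{App:upper}.

No algorithm has a better guarantee, whether or not it uses emulation.

\begin{theorem}\label{Thm:lower}
Fix laws as in Assumption \ref{As:up}, $D\ge0$, budgets $R_j>0$ and $\eta>0$. There is an uplink network with constant channels and constant divisible background traffic, and a priority policy $\pi$ with bounded mean backlog, such that every tracking algorithm with $I_j\le R_j$ for all $j$ has
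\[
\Gap\ge\sum_{j\in\mathcal N}\big[D\lambda_j+g_j(R_j)\big]-\eta.
\]
\end{theorem}

\emph{Proof outline:} The background traffic takes almost all spare capacity, so a stable algorithm wastes almost no grants. The next $D$ slots may bring no arrivals, so the grants planned for them must be covered by packets already present. The packets left over act as a reserve, and an entropy argument bounds $\Phi$ of its law by the rate of the reports. See Appendix \ref{App:lower}.

Theorems \ref{Thm:upper} and \ref{Thm:lower} give the exact tradeoff:
\[
\sup_{\text{network},\,\pi}\ \ \inf_{\text{algorithms with }I_j\le R_j}\Gap
=\sum_{j\in\mathcal N}\big[D\lambda_j+g_j(R_j)\big].
\]
The costs of delay and of compression add. Since $g_j(R)=0$ only when $R\ge H(X_j)$, the gap $D\sum_j\lambda_j$ of UT can be guaranteed only with the full entropy of every stream. If a larger gap is acceptable, the required rate falls quadratically.

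\begin{theorem}\label{Thm:airy}
Let $p$ be a law as in Assumption \ref{As:up}, and let $-a=-2.338\ldots$ be the largest zero of the Airy function $\Ai$. Then
\[
\lim_{R\to0}\sqrt R\,g(R)=(2a/3)^{3/2}\,\sigma=1.946\ldots\,\sigma .
\]
\end{theorem}

\emph{Proof outline:} For a widely spread reserve, $\Phi$ is close to $\sigma^2/2$ times a Fisher information. Minimizing this under a mean constraint is the classical ground state problem for a linear potential on a half-line. We use the ground state to build both a reserve law and a matching dual test function. See Appendix \ref{App:airy}.

The same order is attainable when the reports themselves are counted.

\begin{theorem}\label{Thm:code}
Under Assumption \ref{As:up}, fix $D\ge0$ and budgets $0<R_j\le1$. The multiscale code with $n=\lceil\log_2(11/R_j)\rceil$ is a replica code with $H_j\le R_j$. It reports in an expected fraction at most $R_j$ of the slots, and its reserve never exceeds $150\,b_j/\sqrt{R_j}$. For every uplink network and policy, CT with these codes has
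\[
\Gap\le\sum_{j\in\mathcal N}\Big[D\lambda_j+\frac{150\,b_j}{\sqrt{R_j}}\Big].
\]
\end{theorem}

\emph{Proof outline:} Each stage splits an i.i.d.\ sequence into good words and other words, replaces each subsequence by one of the same law, and merges them in the original pattern. Only good words are ever stored, so the reserve is $O(\sum_ih_i)=O(b2^{n/2})$. The lower stages report so rarely that the total rate is $O(2^{-n})$. See Appendix \ref{App:code}.

By Theorems \ref{Thm:lower}--\ref{Thm:code}, for fixed laws and small entropy budgets the optimal worst-case gap is $D\sum_j\lambda_j+\Theta(\sum_jR_j^{-1/2})$. We have not optimized the constant $150$, and we do not determine the sharp constant for entropy budgets.

\subsection{Comparison with UT under Arbitrary Arrivals}\label{Sec:up_compare}

The guarantee of UT needs no assumption on the arrivals. We now show that this generality rules out the savings above. Consider two remote transmitters, each of which receives exactly one packet per slot in one of $2^k$ classes. Each has one report stream covering all its classes, and UT needs $k$ bits per slot from each. Call the reports \emph{one-way} if they depend only on the sender's own arrivals and on private and shared randomness.

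\begin{theorem}\label{Thm:arbitrary}
For each $k\ge1$ there is an uplink network with two such transmitters, five integer background queues and constant channels, and a policy $\pi$, with the following property. For every $\rho<k$ and $G<\infty$, there is a random arrival process, with at most five packets per slot and with dependence among the queues, on which a tracking algorithm has $\Gap>G$ whenever
\begin{enumerate}
\item[(a)] $H_1+H_2\le\rho$ bits per slot, or
\item[(b)] the reports are one-way and $\min\{H_1,H_2\}\le\rho$ bits per slot.
\end{enumerate}
This holds for every $D\ge0$, even if the algorithm knows the law of the arrivals.
\end{theorem}

\emph{Proof outline:} The policy keeps the inner product modulo two of the two class sequences in a one-packet queue. It uses that bit to choose between two conflicting links, and later arrivals penalize the other choice. A tracker must therefore compute inner products, which takes linear communication \cite{CG}. See Appendix \ref{App:arbitrary}.

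On this network UT has gap at most $5D$ for all such arrivals \cite[Theorem 1]{LM}. With one-way reports, the best guarantee thus jumps from at most $5D$ to infinity as soon as either rate drops below that of UT.

\section{Downlink}\label{Sec:down}

\subsection{System Model}

The controller now sits at the transmitters. It sees their arrivals and backlogs at once, and sends only packets that they hold. Receiver $j$ gets $F_j(t)=\sum_iF_{ij}(t)$ packets and has an uncontrolled service capacity $B_j(t)$:
\[
Q_i(t+1)=Q_i(t)+A_i(t)-\sum_jF_{ij}(t),\qquad
Q_j(t+1)=\big[Q_j(t)+F_j(t)-B_j(t)\big]^+.
\]
All quantities are integers. Receivers in $\mathcal N$ are remote, and any other receiver has a known constant capacity.

\begin{assumption}\label{As:down}
For $j\in\mathcal N$, the capacities $B_j(t)\ge0$ are i.i.d.\ and nonconstant, with known law, mean $\mu_j$ and largest possible value $b_j<\infty$. These streams are mutually independent, and are independent of the joint process of channels and arrivals.
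\end{assumption}

The hidden stream is the \emph{shortfall} $X_j(t)=b_j-B_j(t)$. Its law $p_j$ has $p_j(0)>0$ and mean $b_j-\mu_j$, and $g_j$ is defined from this law. The report $M_j(t)$ is formed after the service in slot $t$ and can be used from slot $t+D+1$. With full reports the controller therefore knows $Q_j(t-D)$ in slot $t$, as in \cite{LM}. Rates and the gap are defined as before.

\subsection{Our Approach}

Each remote receiver runs a replica code on its shortfall. The emulated system uses the current arrivals and channels, and gives receiver $j$ the capacity $b_j-Y_j(t-D)$ in slot $t$. This value is first needed for the decision in slot $t+1$, by which time it has been decoded. In all other respects CT follows Algorithm \ref{Alg:CT}.

\subsection{Performance Analysis}

\begin{theorem}\label{Thm:down}
Fix laws as in Assumption \ref{As:down}, $D\ge0$ and budgets $R_j>0$, and put
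\[
\Gamma_d=\sum_{j\in\mathcal N}\big[D(b_j-\mu_j)+g_j(R_j)\big].
\]
\begin{enumerate}
\item[(a)] For every downlink network and policy, CT with exchange codes has $I_j\le R_j$ and $\Gap\le\Gamma_d$. If all $R_j\le1$, multiscale codes give $H_j\le R_j$ and the same bound with $150\,b_j/\sqrt{R_j}$ in place of $g_j(R_j)$.
\item[(b)] For every $\eta>0$ there is a network with constant channels and i.i.d.\ arrivals, and a policy with bounded mean backlog, such that every tracking algorithm with $I_j\le R_j$ for all $j$ has $\Gap\ge\Gamma_d-\eta$. If its gap is finite, the same lower bound holds for the excess backlog at the receivers alone.
\end{enumerate}
\end{theorem}

\emph{Proof outline:} A receiver queue obeys the uplink recursion with arrivals $X_j$ and grants $b_j-F_j$. Idle service takes the place of wasted grants, and both uplink arguments apply. See Appendix \ref{App:down}.

For $D\ge1$, part (b) contradicts Theorem 8 of \cite{LM}. Together with the transmitter bound in Theorem 6 there, that theorem would give UT a finite gap and no excess backlog at the receivers. Its proof lets the real system from slot $D$ and the emulated system from slot $0$ see the same service path. But one process $B$ drives both systems, and these two paths generally differ. The uplink bound of \cite{LM} is not affected.

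\section{Bi-Directional System}\label{Sec:bi}

Suppose that a network carries both kinds of traffic. Assume that all hidden streams satisfy the assumptions above, are mutually independent and jointly independent of the other inputs, and are reported separately. Running CT on one emulated system gives the sum of the bounds in Theorems \ref{Thm:upper} and \ref{Thm:down}(a), since those bounds are proved queue by queue. The lower bounds are proved one stream at a time with the other streams revealed, so they also add when the hard networks are placed side by side. The optimal worst-case gap under information budgets is therefore the sum of the uplink and downlink values.

\section{Conclusion}

For independent i.i.d.\ bounded streams of known law, we found the exact tradeoff among observation delay, information rate and backlog in universal policy tracking. An extra $G$ packets at a queue reduce the necessary feedback to $\Theta(1/G^2)$ per slot, measured by either information or entropy. For arbitrary arrivals, the one-way feedback of UT cannot in general be reduced at all.

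Two questions remain open. One is the sharp constant under an entropy budget. The other is the tradeoff for intermediate traffic models, such as independent Markov streams or i.i.d.\ streams of unknown law.

\appendix
\appendixpage

\section{Proof of Theorem \ref{Thm:upper}}\label{App:upper}

We first record some facts used throughout. The geometric law maximizes entropy on $\mathbb Z_{\ge0}$ for a given mean, and $\ln(1+x)\le\sqrt x$. Hence a nonnegative integer variable $N$ with mean $m$ satisfies
\begin{equation}\label{Eqn:ent}
H(N)\le\ln(1+m)+m\ln(1+1/m)\le2\sqrt m.
\end{equation}

The definition of $\Phi$ extends to laws on $\mathbb Z$. It is invariant under translation, and it is convex because mutual information is convex in the channel. If $H(Z)<\infty$, then $\Phi(\nu)=H(X+Z)-H(Z)$. With $\Ent(f)=\E[f\ln f]-\E f\ln\E f\ge0$, where expectations are over $X$, we also have
\begin{equation}\label{Eqn:Phi}
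\Phi(\nu)=\sum_s\Ent\big(\nu(s-X)\big).
\end{equation}
A uniform law on $K$ consecutive integers has $\Phi\le\ln(1+b/K)$. So $g$ is finite, nonincreasing and convex on $(0,\infty)$, and hence continuous there. A minimizing sequence in \eqref{Eqn:g} is tight, and Fatou's lemma, applied to the mean and to \eqref{Eqn:Phi}, shows that the minimum is attained. In particular, $g(R)=0$ exactly when $R\ge H(X)$.

The next lemma is the invariance property of \cite{LKM}, stated for words.

\begin{lemma}\label{Lem:exchange}
Apply successive $(\beta,\nu)$-exchanges to i.i.d.\ words $w_1,w_2,\dots$ of law $\beta$, starting from an independent counter $z_0\sim\nu$. Then $(w_1',\dots,w_k',z_k)$ has law $\beta^{\otimes k}\otimes\nu$ for every $k$.
\end{lemma}

\begin{proof}
If the claim holds for $k$, then $(w_{k+1},z_k)$ has law $\beta\otimes\nu$ and is independent of $w_1',\dots,w_k'$. Resampling this pair conditionally on its total preserves both properties.
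\end{proof}

Thus the exchange code is a replica code with $\E Z(t)=g(R)$. Given $Z(0)$, $X^T$ and $Y^t$, the law of $Y(t)$ depends only on the total $X(t)+Z(t)=Y(t)+Z(t+1)$. Moreover, $(Y(t),Z(t+1))\sim p\otimes\nu$. Therefore
\[
I(X^T;Y^T)\le I(X^T,Z(0);Y^T)
=\sum_{t<T}\Big[H(Y(t))-H\big(Y(t)\mid Y(t)+Z(t+1)\big)\Big]=T\Phi(\nu).
\]
The stream and code of node $j$ are independent of $W_j$, so $I_j\le R_j$.

\begin{lemma}\label{Lem:track}
If the replica codes satisfy $\E Z_j(t)\le z_j$ for all $t$, then CT has $\E Q_j(t)\le\E Q_j^\pi(t)+D\lambda_j+z_j$ for $j\in\mathcal N$. Every other queue has expected backlog at most its ideal value.
\end{lemma}

\begin{proof}
The sequences $(Y_j(t-D))_{t\ge0}$ are i.i.d.\ with laws $p_j$. They are independent of each other and of the channels and background arrivals. Hence $\bm Q^e$ has the law of $\bm Q^\pi$.

Fix $j\in\mathcal N$ and drop the index. For $-D\le s<0$, put $X(s)=Y(s)$ and $Z(s)=Z(0)$. Define
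\[
L(t)=Z(t-D)+\sum_{s=t-D}^{t-1}X(s)\ge0,
\]
so that $L(t+1)=L(t)+X(t)-Y(t-D)$. We claim that $Q(t)\le Q^e(t)+L(t)$. This holds at $t=0$. If it holds at $t$, then
\[
Q(t+1)\le\big[Q^e(t)+Y(t-D)-F(t)+L(t+1)\big]^+\le Q^e(t+1)+L(t+1).
\]
Taking expectations gives the first assertion. Background queues equal their emulated copies. A real receiver gets at most the input of its emulated copy and has the same service, so its backlog is no larger.
\end{proof}

Theorem \ref{Thm:upper} follows with $z_j=g_j(R_j)$.

\section{Proof of Theorem \ref{Thm:lower}}\label{App:lower}

The following lemma serves both the uplink and the downlink. A sequence with a nonpositive superscript is empty.

\begin{lemma}\label{Lem:converse}
Let $X$ be i.i.d.\ with law $p$ on $\{0,\dots,b\}$, with $p(0)>0$ and mean $\lambda$. Let $d\ge0$ be an integer, $Q(0)=0$, and
\[
Q(t+1)=\big[Q(t)+X(t)-G(t)\big]^+,\qquad U(t)=\big[G(t)-Q(t)-X(t)\big]^+.
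\]
Suppose that $W$ and the reports $M$ satisfy the following conditions, with $R>0$.
\begin{enumerate}
\item[(i)] For each $t$, $(X(s))_{s\ge t}$ is independent of $(W,X^t,M^t)$.
\item[(ii)] $G(t)=f_t(W,M^{t-d+1},U^t)$ for functions $f_t$ with values in $\{0,\dots,b\}$.
\item[(iii)] $\limsup_T\frac1TI(X^T;M^T\mid W)\le R$ and $\limsup_T\frac1T\sum_{t<T}\E U(t)\le\delta$.
\end{enumerate}
Then, with $\zeta=bd^2\delta/p(0)^d$,
\[
\liminf_{T\to\infty}\frac1T\sum_{t<T}\E Q(t)\ge d\lambda+g\big(R+2\sqrt\delta+2\sqrt\zeta\big)-2\zeta .
\]
The right side tends to $d\lambda+g(R)$ as $\delta\to0$.
\end{lemma}

\begin{proof}
Let $\mathcal K_t$ be generated by $(W,M^t,U^t)$, and let $S(t)=\sum_{s<t}X(s)$. By (ii) and induction, $U^t$ is a function of $(W,X^t,M^t)$. So $(X(s))_{s\ge t}$ is independent of $(\mathcal K_t,X^t)$. Also, $Q(t)-S(t)=\sum_{s<t}(U(s)-G(s))$ is $\mathcal K_t$-measurable.

\emph{Step 1: an implicit reserve.} For $t\le s<t+d$, let
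\[
G_t^0(s)=f_s\big(W,M^{s-d+1},(U^t,0,\dots,0)\big).
\]
This is the grant in slot $s$ if no grant is wasted from slot $t$ on. It is $\mathcal K_t$-measurable, because $s-d+1\le t$. Put
\[
Z_t=Q(t)-\sum_{s=t}^{t+d-1}G_t^0(s)\ge-bd.
\]
Then $Z_t-S(t)$ is $\mathcal K_t$-measurable. Let $\mathcal E_t$ be the event that $U(s)>0$ for some $t\le s<t+d$. Since $|G(s)-G_t^0(s)|\le b$,
\begin{equation}\label{Eqn:mean}
Q(t+d)\ge Z_t+\sum_{s=t}^{t+d-1}X(s)-bd\,\mathbf 1_{\mathcal E_t},
\end{equation}
with equality outside $\mathcal E_t$. Hence $\mathcal E_t$ must occur if $Z_t<0$ and these $d$ arrivals are all zero. They are independent of $Z_t$, so
\begin{equation}\label{Eqn:neg}
p(0)^d\,\Prob(Z_t<0)\le\Prob(\mathcal E_t).
\end{equation}
As $U$ is integer valued, (iii) gives $\frac1T\sum_{t<T}\Prob(\mathcal E_t)\le d\delta+o(1)$.

\emph{Step 2: the information needed to maintain it.} By independence of $X(t)$, translation invariance and convexity,
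\[
H(S(t+1)\mid\mathcal K_t)-H(S(t)\mid\mathcal K_t)
=\E\,\Phi\big(\mathrm{law}(Z_t\mid\mathcal K_t)\big)\ge\Phi\big(\mathrm{law}(Z_t)\big).
\]
For $t<T$, data processing gives
\[
H(S(t+1)\mid\mathcal K_t)-H(S(t+1)\mid\mathcal K_{t+1})\le I\big(X^T;M(t),U(t)\mid\mathcal K_t\big).
\]
We combine these inequalities and sum over $t<T$. The entropies telescope, and the chain rule yields
\begin{align*}
\sum_{t<T}\Phi\big(\mathrm{law}(Z_t)\big)
&\le I(X^T;M^T,U^T\mid W)+H(S(T)\mid\mathcal K_T)\\
&\le I(X^T;M^T\mid W)+\sum_{t<T}H(U(t))+\ln(bT+1).
\end{align*}
Let $Z$ have the average of the laws of $Z_0,\dots,Z_{T-1}$. Convexity of $\Phi$, \eqref{Eqn:ent} and concavity of the square root give $\Phi(\mathrm{law}(Z))\le R+2\sqrt\delta+o(1)$.

\emph{Step 3: removing the negative part.} Write $Z=Z^+-Z^-$. By \eqref{Eqn:neg} and $Z\ge-bd$, we have $\E Z^-\le\zeta+o(1)$. For $X\sim p$ independent of $Z$, the variable $X+Z^+$ is a function of $(X+Z,Z^-)$. Therefore
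\[
I(X;X+Z^+)\le I(X;X+Z)+H(Z^-)\le R+2\sqrt\delta+2\sqrt\zeta+o(1).
\]
By the definition and continuity of $g$,
\[
\E Z\ge g\big(R+2\sqrt\delta+2\sqrt\zeta\big)-\zeta-o(1).
\]
Now average \eqref{Eqn:mean} over $t<T$ and use $bd^2\delta\le\zeta$.
\end{proof}

The hard network has a separate component for each $j\in\mathcal N$. We describe one and drop the index from $X$, $b$ and $\lambda$. Fix $0<\epsilon<\min\{1,b-\lambda\}$. The remote transmitter shares a receiver with a background transmitter $j'$, which gets $\epsilon(b-\lambda-\epsilon)$ units of traffic per slot. The scheduling constraint is
\[
F_j+F_{j'}/\epsilon\le b.
\]
The receiver can forward everything at once, and all queues start empty. The policy $\pi$ serves $j$ first, gives the remaining capacity to $j'$, and keeps the receiver empty.

Define the workload $\Lambda=Q_j+Q_{j'}/\epsilon$. In the ideal system, $Q_j^\pi\equiv0$ and
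\[
\Lambda^\pi(t+1)=\big[\Lambda^\pi(t)+X(t)-\lambda-\epsilon\big]^+.
\]
This reflected walk has bounded steps and negative drift, so its mean is bounded. Under any algorithm, $\Lambda\ge0$ and
\begin{equation}\label{Eqn:work}
\Lambda(t+1)\ge\Lambda(t)+X(t)-\lambda-\epsilon+U(t),
\end{equation}
where $U(t)$ is the unused part of the grant to $j$. Thus $\Lambda\ge\Lambda^\pi$. Since $Q_j+Q_{j'}=\epsilon\Lambda+(1-\epsilon)Q_j$, the backlog of the component exceeds its ideal value by at least $(1-\epsilon)Q_j(t)$ in every slot.

We may assume that the gap is finite. Then $\E\Lambda(t)$ is nonnegative and has bounded increments and bounded time averages, so $\E\Lambda(T)=o(T)$. Summing \eqref{Eqn:work} gives $\limsup_T\frac1T\sum_{t<T}\E U(t)\le\epsilon$.

We apply Lemma \ref{Lem:converse} with $G=F_j$, $W=W_j$, $d=D$ and $\delta=\epsilon$. Condition (i) holds by causality. For (ii), note that the reports and deliveries of all other nodes are determined by $W_j$ and the controller's earlier knowledge. By induction, all that the controller knows when it acts in slot $t$ is a function of $(W_j,M_j^{t-D+1},U^t)$. Adding the resulting bounds over the components gives
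\[
\Gap\ge(1-\epsilon)\sum_{j\in\mathcal N}\Big[D\lambda_j+g_j\big(R_j+2\sqrt\epsilon+2\sqrt{\zeta_j}\big)-2\zeta_j\Big],
\qquad\zeta_j=\frac{b_jD^2\epsilon}{p_j(0)^D}.
\]
The right side does not depend on the algorithm. Taking $\epsilon$ small proves the theorem.

\section{Proof of Theorem \ref{Thm:airy}}\label{App:airy}

We use the following standard facts. The function $\Ai$ solves $\Ai''(x)=x\Ai(x)$ and is positive on $(-a,\infty)$. As $x\to\infty$, both $\Ai$ and $\Ai'$ decay faster than exponentially, and $\Ai'(x)/\Ai(x)\sim-\sqrt x$. Put $m_R=\sigma\sqrt{2a/(3R)}$. We must show that $g(R)/m_R\to2a/3$.

\emph{Upper bound.} Let $\phi(x)$ be proportional to $\Ai(x-a)$ for $x\ge0$ and zero for $x<0$, with $\phi\ge0$ and $\int\phi^2=1$. Multiply $\phi''=(x-a)\phi$ by $\phi$ and by $x\phi'$, and integrate by parts on $(0,\infty)$. This gives
\[
\int\phi'^2=a-\int x\phi^2,\qquad\int\phi'^2=2\int x\phi^2-a.
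\]
Hence $\int x\phi^2=2a/3$ and $\int\phi'^2=a/3$.

Let $\nu_m(z)=\phi(z/m)^2/N_m$, where the normalizing constant satisfies $N_m\sim m$. The mean of $\nu_m$ is $(2a/3+o(1))m$. For $x>0$ and $s=\lfloor mx\rfloor$, Taylor expansion gives
\[
m^2\,\Ent\big(\phi((s-X)/m)^2\big)\to2\sigma^2\phi'(x)^2.
\]
Let $p_{\min}$ be the least positive value of $p$. For any $f\ge0$ on the support of $p$ that is not identically zero,
\[
\Ent(f^2)\le\frac{\mathrm{Var}(f^2)}{\E f^2}\le\frac4{p_{\min}}(\max f-\min f)^2.
\]
So the expression in the preceding limit is $O(e^{-x})$, uniformly in $m\ge1$. By \eqref{Eqn:Phi} and dominated convergence, $m^2\Phi(\nu_m)\to2a\sigma^2/3$. For fixed $\delta>0$ and small $R$, the law $\nu_m$ with $m=(1+\delta)m_R$ is therefore feasible in \eqref{Eqn:g}. It follows that $\limsup_{R\to0}g(R)/m_R\le2a/3$.

\emph{Lower bound.} Fix $0<\delta<1$. On $[0,\infty)$, let $u(x)=\Ai(x-a+\delta)>0$ and $\theta_0=-2u'/u$. Then
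\[
\theta_0'-\theta_0^2/2=2(a-\delta-x),\qquad|\theta_0(x)|=O(1+\sqrt x).
\]
Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\theta(x)=\theta_0(x)\chi(x/K)$ with $K>a$. Since $\chi^2\le\chi$,
\[
\theta'-\theta^2/2\ge2\chi(x/K)(a-\delta-x)-O(K^{-1/2}).
\]
Wherever $\chi(x/K)<1$, the factor $a-\delta-x$ is negative. So for a large fixed $K$,
\begin{equation}\label{Eqn:riccati}
\theta'(x)-\theta(x)^2/2\ge2(a-2\delta-x)\qquad(x\ge0).
\end{equation}

Let $Z\sim\nu$ on $\mathbb Z_{\ge0}$ be independent of $X$. Put $S=X+Z$, $\tau(s)=\theta(s/m)/m$ and
\[
\psi(r)=\ln\E e^{r(X-\lambda)}=\sigma^2r^2/2+O(|r|^3).
\]
The Gibbs variational inequality, applied to the law of $X$ given $S$, gives
\begin{align*}
\Phi(\nu)&\ge\E\big[\tau(S)(X-\lambda)-\psi(\tau(S))\big]\\
&=\frac{\sigma^2}{m^2}\,\E\big[\theta'(Z/m)-\theta(Z/m)^2/2\big]+O(m^{-3}).
\end{align*}
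The second line is a Taylor expansion about $Z/m$. Its error is uniform in $\nu$, because $X$, $\theta$, $\theta'$ and $\theta''$ are bounded. Now take $m=m_R$ and let $\nu$ attain $g(R)$. By \eqref{Eqn:riccati},
\[
\frac a3\ge a-2\delta-\frac{g(R)}{m_R}-O(1/m_R).
\]
Letting $R\to0$ and then $\delta\to0$ finishes the proof.

\section{Proof of Theorem \ref{Thm:code}}\label{App:code}

\emph{Probability of an exchange.} Let $1\le i<n$. A good word has good halves, so $1-q_i$ is at least the probability that $2^i$ i.i.d.\ letters form a good word. By Hoeffding's inequality, a block of length $2^l$ violates its constraint with probability at most $2e^{-2(n-l+1)}$. A union bound over the dyadic blocks gives
\begin{equation}\label{Eqn:q}
q_i\le\sum_{l=1}^i2^{i-l}\cdot2e^{-2(n-l+1)}\le\frac{2e^{-2}}{1-2e^{-2}}\,e^{-2(n-i)}\le e^{-2(n-i)}.
\end{equation}
The same bound shows that good words have positive probability, so $\gamma_i$ is well defined. The conclusion $q_i\le e^{-2(n-i)}$ also holds for $i=n$, where $q_n=1$.

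\emph{Cost of an exchange.} Sending the index of an accepted shared sample is a standard device in channel simulation \cite{HJMR,LE}. Given the total $s=V_i+\Sigma(w)$, the accepted word has law $\beta_i$ conditioned on $0\le s-\Sigma(w')\le K_i$. So the search for $J$ performs a $(\beta_i,\nu_i)$-exchange, where $\nu_i$ is uniform on $\{0,\dots,K_i\}$.

Let $\alpha(s)$ be the probability that one proposal is accepted. When $(w,V_i)\sim\beta_i\otimes\nu_i$, the total equals $s$ with probability $\alpha(s)/(K_i+1)$. Each half of $w$ has a sum within $h_{i-1}$ of $2^{i-1}\lambda$. This includes $i=1$, since $h_0\ge b$. So the possible values of $\Sigma(w)$ differ by at most $K_i$, and the total takes at most $2K_i+1$ values. Hence
\begin{equation}\label{Eqn:J}
\E J=\sum_{s:\,\alpha(s)>0}\frac{\alpha(s)}{K_i+1}\cdot\frac1{\alpha(s)}<2.
\end{equation}

\emph{Law of the output.} Suppose that the successive inputs of stage $i$ are i.i.d.\ with law $\gamma_{i-1}$, and independent of the randomness of stages $i,\dots,n$. This holds for $i=1$. The words $w$ formed at stage $i$ are then i.i.d., and the following three objects are independent:
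\begin{itemize}
\item the pattern that records which of the words are good;
\item the subsequence of good words, which is i.i.d.\ with law $\gamma_i$;
\item the subsequence of other words, which is i.i.d.\ with law $\beta_i$.
\end{itemize}
A subsequence of probability zero is omitted. The second object is the input of stage $i+1$, so the supposition holds at every stage.

We show by downward induction that the outputs of stage $i$ are i.i.d.\ with law $\gamma_{i-1}$. If $i<n$, stage $i+1$ turns the second object into an i.i.d.\ $\gamma_i$ sequence, by the induction hypothesis. By Lemma \ref{Lem:exchange}, the exchanges turn the third object into an i.i.d.\ $\beta_i$ sequence. These two transformations use independent randomness, and neither uses the pattern. Merging their outputs according to the pattern therefore gives i.i.d.\ words $w'$ of law $\gamma_{i-1}\otimes\gamma_{i-1}$. Stage $i$ returns its independent initial word and then the halves of these words, in order. This completes the induction. At $i=1$, it shows that $Y$ is i.i.d.\ with law $p$.

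\emph{Decoding.} The chain of calls in a slot ends either at an odd-numbered call or at an exchange, so there is at most one report per slot. The controller keeps the call count of each stage, and can follow the chain from the report or its absence. It also knows the stored word of every stage whose next call is odd-numbered. Indeed, this is true initially. In each slot, the word produced at the end of the chain is either such a stored word or the shared word $w_J$. All words returned or stored on the way back are obtained from it by halving. The property is thus maintained, and the controller recovers $Y(t)$.

\emph{The reserve.} Let $u_i$ be the word stored at stage $i$, and let $s_i$ be the least sum of a good word of length $2^{i-1}$. Between slots, define
\[
Z=\sum_{i=1}^n\big[V_i+\Sigma(u_i)-s_i\big].
\]
In every call to stage $i$, the input sum minus the output sum equals the change in $V_i+\Sigma(u_i)$, plus the corresponding difference for the nested call if there is one. Hence $Z(t+1)=Z(t)+X(t)-Y(t)$. Every stored word is good, so the $i$th term of $Z$ lies in $[0,6h_{i-1}]$. Therefore
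\[
0\le Z\le6b\,2^{n/2}\sum_{l\ge1}2^{-l/2}\sqrt{l+1}\le31\,b\,2^{n/2}.
\]
The last step is Cauchy--Schwarz, with $\sum_{l\ge1}2^{-l/2}<2.42$ and $\sum_{l\ge1}(l+1)2^{-l/2}<10.7$. We have now verified all three properties of a replica code.

\emph{The rate.} Let $\xi_{i,k}=0$ if the $k$th word formed at stage $i$ is good, and let $\xi_{i,k}$ be the reported index otherwise. The sequence of indices at stage $i$ is independent of its pattern. So Lemma \ref{Lem:exchange} and \eqref{Eqn:J} give $\E\xi_{i,k}\le2q_i$. Stage $i$ forms at most $T/2^i$ words in $T$ slots, and $M^T$ is a function of the variables $\xi_{i,k}$ with $k\le T/2^i$. By \eqref{Eqn:ent} and \eqref{Eqn:q},
\[
\frac1TH(M^T)\le\sum_{i=1}^n2^{-i}\cdot2\sqrt{2q_i}\le\frac{2\sqrt2}{1-2/e}\,2^{-n}\le11\cdot2^{-n}.
\]
Similarly, the expected fraction of slots with a report is at most $\sum_i2^{-i}q_i\le2\cdot2^{-n}$.

For $n=\lceil\log_2(11/R)\rceil$, both quantities are at most $R$. Also $2^n<22/R$, so $Z\le31\sqrt{22}\,b/\sqrt R\le150\,b/\sqrt R$. Lemma \ref{Lem:track} gives the bound on the gap.

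\section{Proof of Theorem \ref{Thm:arbitrary}}\label{App:arbitrary}

In this appendix entropies are in bits, and $\langle\cdot,\cdot\rangle$ is the inner product modulo two.

\emph{The network.} Label the classes by $\{0,1\}^k$. Let $x(t)$ and $y(t)$ be the classes that arrive at the two remote transmitters. Each transmitter has its own link, which carries at most one packet per slot, of a class named in the grant. The background queue $\mathsf m$ receives one packet per slot and has its own link of rate two. The background queues $\mathsf c_0,\mathsf a_0,\mathsf a_1,\mathsf c_1$ have links of rate one, and two neighbors in this list cannot be served in the same slot. We call these four the \emph{path}. Receivers forward everything at once, and all queues start empty.

\emph{The policy.} The policy serves the new packet at each remote transmitter. It serves $\mathsf m$ so that its next backlog is $Q_{\mathsf m}(t)\oplus\langle x(t),y(t)\rangle\in\{0,1\}$. This takes zero, one or two transmissions. If some $\mathsf c_v$ holds a packet, the policy serves $\mathsf c_v$ and $\mathsf a_{1-v}$. Otherwise it serves $\mathsf a_v$ with $v=Q_{\mathsf m}(t)$. Empty queues are skipped. On the states reached below, this rule is a function of $\bm Q+\bm A$. We extend it arbitrarily to the other states.

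\emph{The arrivals.} Choose a positive integer $\theta$ with $\rho(\theta+2)<k\theta$, and a large even integer $n$. Time is divided into frames of three phases. Let $\kappa$ be the sum modulo two of $\langle x(t),y(t)\rangle$ over all slots so far.
\begin{itemize}
\item Phase 0 has $\theta n$ slots. The labels are independent and uniform, and the path receives nothing.
\item Phase 1 has $n$ slots. The labels are zero, and $\mathsf a_0$ and $\mathsf a_1$ each receive one packet per slot.
\item Phase 2 has $n$ slots. The labels are zero, and $\mathsf c_\kappa$ receives one packet per slot.
\end{itemize}
In the ideal system the remote queues stay empty and $Q_{\mathsf m}=\kappa$. The path is empty in phase 0. It holds $s$ packets after $s$ slots of phase 1, and $n-s$ packets after $s$ slots of phase 2.

\emph{The cost of a wrong choice.} Under any algorithm, $Q_{\mathsf a_0}+Q_{\mathsf a_1}$ is always at least the ideal backlog of the path, because these two queues conflict. At the end of phase 1 of frame $r$, let $v_r$ be the least $v$ with $Q_{\mathsf a_v}\ge n/2$, and let $\kappa_r$ be the value of $\kappa$. If $v_r=\kappa_r$, then $Q_{\mathsf a_{v_r}}+Q_{\mathsf c_{v_r}}\ge n/2$ throughout phase 2. The excess backlog of the path, summed over that phase, is then at least $\sum_{s=1}^n(s-n/2)^+\ge n^2/8$. The queue $\mathsf m$ saves at most one packet. Hence
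\begin{equation}\label{Eqn:wrong}
\Gap\ge\frac n{8(\theta+2)}\,\liminf_{N\to\infty}\frac1N\sum_{r\le N}\Prob(v_r=\kappa_r)-1.
\end{equation}

Call it a \emph{miss} when a remote link delivers nothing in a slot. Each miss permanently adds one packet to the backlog of that transmitter. We may assume that the gap is finite, so the expected total number of misses is finite. In particular, the probability of a miss in frame $r$ tends to zero.

\emph{What the controller knows.} Let $\mathcal P_r$ consist of all the algorithm's randomness and all arrivals before frame $r$. Given $\mathcal P_r$, the labels in phase 0 form independent uniform strings $x,y\in\{0,1\}^\ell$, where $\ell=k\theta n$. Also, $\kappa_r$ equals $\langle x,y\rangle$ up to a known bit.

In case (a), let $\Pi_r$ list the reports and miss indicators of both transmitters in phases 0 and 1. Given $\mathcal P_r$, each entry is a function of the earlier entries and of just one of $x$ and $y$. So each value of $\Pi_r$ corresponds to a rectangle $\mathcal A\times\mathcal B$ of pairs $(x,y)$. Put $v_r'=v_r$, which is a function of $(\mathcal P_r,\Pi_r)$.

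In case (b), say $H_1\le\rho$, and let $\Pi_r$ list only the reports of transmitter 1 in these phases. Its values correspond to rectangles with $\mathcal B=\{0,1\}^\ell$. Let $v_r'$ be the value of $v_r$ obtained by running the controller on the actual reports, while telling it that no miss occurs in these phases. This is a function of $(\mathcal P_r,\Pi_r,y)$, and $\Prob(v_r'\ne v_r)\to0$.

In both cases, $\mathcal P_r$ determines $\Omega$ and all earlier reports. The entropy of the miss indicators in frame $r$ tends to zero. The chain rule therefore gives
\begin{equation}\label{Eqn:budget}
\limsup_{N\to\infty}\frac1N\sum_{r\le N}H(\Pi_r\mid\mathcal P_r)\le\rho(\theta+2)n.
\end{equation}

\emph{The inner product stays hidden.} We use the classical discrepancy argument \cite{CG}. Put $f(y)=|\mathcal A|^{-1}\sum_{x\in\mathcal A}(-1)^{\langle x,y\rangle}$. Parseval's identity gives $\sum_yf(y)^2=2^\ell/|\mathcal A|$. So the average of $|f|$ over $\mathcal B$ is at most $(2^\ell/(|\mathcal A||\mathcal B|))^{1/2}$. Writing $\iota=\log_2(4^\ell/(|\mathcal A||\mathcal B|))\ge0$, we obtain
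\[
\Prob(v_r'=\kappa_r\mid\mathcal P_r,\Pi_r)\ge\tfrac12\big(1-2^{(\iota-\ell)/2}\big).
\]
This is at least $1/4$ when $\iota\le\ell-2$. Since $\E\iota=H(\Pi_r\mid\mathcal P_r)$, Markov's inequality and \eqref{Eqn:budget} give
\[
\liminf_{N\to\infty}\frac1N\sum_{r\le N}\Prob(v_r=\kappa_r)\ge\frac14\Big(1-\frac{\rho(\theta+2)n}{k\theta n-2}\Big).
\]
By the choice of $\theta$, the right side has a positive limit as $n\to\infty$. So \eqref{Eqn:wrong} exceeds $G$ for an $n$ that depends only on $k$, $\rho$ and $G$.

\section{Proof of Theorem \ref{Thm:down}}\label{App:down}

With $G_j=b_j-F_j$, the receiver recursion reads
\begin{equation}\label{Eqn:dual}
Q_j(t+1)=\big[Q_j(t)+X_j(t)-G_j(t)\big]^+.
\end{equation}

\emph{Part (a).} The emulated system has the law of the ideal one. The real and emulated transmitter queues coincide, so every action is feasible in the real system. Receivers outside $\mathcal N$ also coincide with their copies. An emulated remote receiver obeys \eqref{Eqn:dual} with $Y_j(t-D)$ in place of $X_j(t)$. The induction in Lemma \ref{Lem:track} does not use the sign of the grant, so it gives $\E Q_j(t)\le\E Q_j^\pi(t)+D(b_j-\mu_j)+\sup_s\E Z_j(s)$. The rates and reserves of the two codes are bounded in Appendices \ref{App:upper} and \ref{App:code}.

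\emph{Part (b).} We again use one independent component for each $j\in\mathcal N$, and drop the index from $X$, $B$, $b$ and $\mu$. A transmitter has two queues. Class 1 goes to receiver $j$, and class 0 goes to a receiver of constant capacity $b$, which is therefore always empty. At most $b$ packets in total can be sent per slot. Fix $0<\epsilon<\mu$. The arrivals $A_1(t)\in\{0,b\}$ are i.i.d.\ with mean $\mu-\epsilon$, and $A_0(t)=b-A_1(t)$. Initially there are $K$ packets of class 0 and no others. Since $b$ packets arrive in each slot, the transmitter backlog is at least $K$ under every algorithm.

The policy $\pi$ first sends as many class 1 packets as possible, up to $[b-Q_j]^+$. It fills the rest of the link with class 0, and with class 1 if class 0 runs out. It always sends $b$ packets, so its transmitter backlog stays equal to $K$.

In the ideal system, let $N(t)$ be the total number of class 1 packets, and let $P(t)=Q_j^\pi(t)+F_j(t)$ be the content of the receiver just before service. Either $P(t)\ge b$, or the receiver holds all class 1 packets. Hence
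\[
N(t+1)=\big[N(t)+A_1(t)-B(t)\big]^+.
\]
This walk starts at zero, has negative drift and does not depend on $K$. It is stochastically dominated by its stationary law, which has finite mean. We can thus choose $K$ so that $\E[N(t)-K]^+\le\epsilon$ for all $t$.

We claim that if $P(t)>b$, then class 0 is empty at the end of slot $t$. This is clear if class 0 ran out in that slot. Otherwise $Q_j^\pi(t)>b$, so $P(t-1)>b$, and by induction class 0 was empty at the start of slot $t$. Its at most $b$ new packets then have priority and are all sent, which proves the claim.

When class 0 is empty, the transmitter holds $K$ packets of class 1. So $P(t)>b$ implies $P(t)=N(t)+A_1(t)-K$. In all cases $P(t)\le b+[N(t)-K]^+$, and therefore
\begin{equation}\label{Eqn:ideal}
\E Q_j^\pi(t+1)\le\E X(t)+\E[N(t)-K]^+\le b-\mu+\epsilon.
\end{equation}

Now take any tracking algorithm with finite gap, and let $U(t)$ be the unused service at receiver $j$. The number of class 1 packets at time $T$ is $\sum_{t<T}(A_1(t)-B(t)+U(t))$. As in Appendix \ref{App:lower}, its mean is $o(T)$, so the time average of $\E U(t)$ tends to $\epsilon$. Here $G_j\in\{0,\dots,b\}$, and conditions (i) and (ii) of Lemma \ref{Lem:converse} hold as before, now with $d=D+1$. Applying the lemma to \eqref{Eqn:dual} gives
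\[
\liminf_{T\to\infty}\frac1T\sum_{t<T}\E Q_j(t)\ge(D+1)(b-\mu)+g_j(R_j)-e_j(\epsilon),
\]
where $e_j(\epsilon)$ does not depend on the algorithm or on $K$, and tends to zero with $\epsilon$. We subtract \eqref{Eqn:ideal}, add over $j$ and take $\epsilon$ small. The excess backlog at the receivers is then at least $\Gamma_d-\eta$. The excess at the transmitters is nonnegative, so $\Gap\ge\Gamma_d-\eta$.

\end{document}
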